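# Linear-Size Roadmaps over Correlated Samples are Near-Optimal at the Best Non-Adaptive Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for roadmap planners obtain short paths by letting the number of neighbors per sample grow. This work shows that such growth is unnecessary, and determines the best worst-case guarantee on Euclidean path length for non-adaptive roadmaps of a given total edge length. Fix a dimension $d\ge2$, a resolution $h$, and a clearance $\epsilon$ at least a constant multiple of $h$. There is a set of $n=\Theta(h^{-d})$ samples in the unit cube on which ordinary PRM, with radius $O(h)$, has $O(n)$ edges. In every environment and for every query, it returns a path of length at most
$$\big(1+O(h^2/\epsilon^2)\big)I^*_\epsilon+O\big(h\log(1/h)\big),$$
where $I^*_\epsilon$ is the optimal length at clearance $\epsilon$. Both error terms are unavoidable for any roadmap of the same total length that is chosen independently of the problem and connects queries locally. In Lipschitz free spaces with interior queries, PRM with bounded mean degree then converges to the true optimum at rate $n^{-2/(3d)}$, which is the best worst-case exponent in the same class. A randomized version needs no knowledge of the clearance.

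## 1 Background

The Probabilistic Roadmap method (PRM) plans by connecting nearby samples (Kavraki et al., 1996). With independent samples and $O(n\log n)$ edges it is asymptotically optimal (Karaman and Frazzoli, 2011). With $O(n)$ edges it comes within a constant factor of the optimum (Solovey and Kleinbort, 2020). Dobson, Moustakides and Bekris (2014) asked what can be promised after finite computation. Their Probabilistic Near-Optimality (PNO) property compares the roadmap with the best path of a given clearance, and they close by asking about better samplers.

Later work measured samplers by their dispersion $D$. Janson, Ichter and Pavone (2018) bound the relative error by $2D/(r-2D)$ for a connection radius $2D<r<\epsilon$. This gives asymptotic optimality whenever the degree tends to infinity. Tsao, Solovey and Pavone (2020), Dayan et al. (2021), and Panasoff and Solovey (2025) construct increasingly efficient coverings. For relative error $\delta$, these use order $(\epsilon\delta)^{-d}$ samples, each with order $\delta^{-d}$ neighbors. Their total edge length, which governs the cost of collision checking, has order $\epsilon^{-(d-1)}\delta^{-2d}$. On smooth manifolds, Aaron and Bodart (2018) estimate geodesic distances at rate $(\log n/n)^{2/(3d)}$, with polynomially growing degree.

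The starting point here is the moment calculation of Dobson et al. Along a straight chain of balls, the first-order errors of the samples cancel. What accumulates is the square of the sideways motion between consecutive samples. Samples can therefore lie far from the ideal path, provided that their offsets change slowly. Dispersion does not measure this property, but correlation between samples can enforce it.

Related ideas exist for the plane without obstacles. Pinwheel tilings (Radin and Sadun, 1996) and weighted highways (Cai et al., 2025) approximate long Euclidean distances with bounded degree. The closest work is that of Aldous and Kendall (2008), where Poisson lines give logarithmic additive error and an averaging argument gives a lower bound of order $\sqrt{\log n}$. Both of those ideas are used below. The analysis also borrows the taut string from statistics (Davies and Kovac, 2001) and multiscale families of segments from image analysis (Donoho and Huo, 2002).

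For Euclidean length in any fixed dimension, the contributions are:

- A sample set on which PRM has bounded mean degree and satisfies the bound in the abstract, for a prescribed clearance and all obstacles and queries at once (Thm. 1). A random sample set gives a PNO guarantee of the same order without knowing the clearance (Thm. 2).
- Matching lower bounds for all non-adaptive roadmaps with local query connections, deterministic or random (Thm. 3).
- The resulting optimal convergence exponent for Lipschitz free spaces, and the optimal total edge length for a prescribed error, within that class (Corrs. 1 and 2).

## 2 Problem Setup

The configuration space is $\mathcal C=[0,1]^d$ with $d\ge2$. The length of a path $\pi$ is $|\pi|$, and $\mathcal B_\rho(q)$ is a closed ball. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

**Defn. 1 (Planning problem).** A problem consists of a closed set $\mathcal C_{\rm free}\subset\mathcal C$ and a query $q_s,q_g\in\mathcal C_{\rm free}$. A path is *$\epsilon$-robust* if $\mathcal B_\epsilon(q)\subset\mathcal C_{\rm free}$ for each of its points $q$. The least length of such a path from $q_s$ to $q_g$ is $I^*_\epsilon$, which is infinite if there is none. Write $I^*=I^*_0$.

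Given a finite set $X$ and a radius $r$, PRM operates as follows:

- It keeps the collision-free points of $X$ and adds $q_s$ and $q_g$.
- It joins vertices at distance at most $r$ whenever the segment between them is collision-free.
- It returns a shortest path, of length $I_X$, with $I_X=\infty$ on failure.

Pairs of points of $X$ at distance at most $r$ are called *candidate edges*. The lower bounds concern a larger class of planners.

**Defn. 2 (Non-adaptive roadmap).** A non-adaptive roadmap of *cost* $\Lambda$ and *query radius* $\rho$ is a random finite union $R\subset\mathcal C$ of segments, with expected total length at most $\Lambda$, whose law does not depend on the problem. Its answer $I_R$ is the least length of a path from $q_s$ to $q_g$ in
$$\mathcal C_{\rm free}\cap\big(R\cup\mathcal B_\rho(q_s)\cup\mathcal B_\rho(q_g)\big).$$

For PRM over samples chosen independently of the problem, take $R$ to be the union of the candidate edges and $\rho=r$. Then $I_R\le I_X$.

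**The sampler.** Until the statement of Thm. 1, lengths are measured in units of $h$. The cube is then $[0,N]^d$ with $N=1/h\ge2$. Set
$$a=4\sqrt d,\qquad r=16d.$$
A *particle* is a real affine function of a time variable $t$, with slope in $[-4a,4a]$, that is alive on a closed interval or on all of $\mathbb R$. For a family $\Gamma$ of particles, let $S(t)$ be the set of values of those alive at time $t$. Each coordinate axis takes a turn as the time axis:
$$X(\Gamma)=\bigcup_{i=1}^d\big\{x\in\mathbb R^d:\ x_i\in\mathbb Z,\ \ x_k\in S(x_i)\text{ for all }k\ne i\big\}.$$
The planner receives the part of $X(\Gamma)$ inside the cube. Three independent families are used.

- $\Gamma_0$ contains all particles with integer slope and intercept, alive forever. It produces the grid $\mathbb Z^d$.
- $\Pi$ contains particles, alive forever, whose (slope, intercept) pairs form a unit-intensity Poisson process on $[-4a,4a]\times\mathbb R$.
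- $\Sigma_J$, for an integer $J\ge0$, has levels $0\le j\le J$ with
$$\theta_j=a3^{-j},\qquad \ell_j=9^J4^{j-J}.\tag{1}$$
For each level $j$ and each *anchor* $\tau\in\ell_j\mathbb Z$, tile $[-4a,4a)\times\mathbb R$ by a grid of half-open rectangles of size $(\theta_j/2)\times(\theta_j\ell_j/2)$. Draw an independent uniform point in each rectangle. It gives the slope, and the value at time $\tau$, of a particle alive on $[\tau-2\ell_j,\tau+2\ell_j]$.

The sampler uses $\Gamma=\Gamma_0\cup\Pi\cup\Sigma_J$ when the clearance is prescribed, and $\Gamma=\Gamma_0\cup\Pi$ otherwise.

## 3 Derivation

The derivation first bounds the size of the roadmap. It then shortens a robust path by an amount proportional to its turning, and shows that this saving pays for following the turns in the roadmap. The lower bounds come last. Unless a separate proof is given, each statement is proved by the argument preceding it.

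### 3.1 Deriving the size of the roadmap

Fix $t\in\mathbb Z$ and a unit interval of values. The lines that lie in this interval at time $t$ occupy area $8a$ in the coordinates (slope, value at $\tau$), for any $\tau$.

The family $\Gamma_0$ contributes at most two values, and $\Pi$ contributes a Poisson number with mean $8a$. At most five anchors per level have living particles. So $\Sigma_J$ contributes a sum of independent Bernoulli variables with total mean at most
$$\sum_{j=0}^J\frac{5\cdot 8a\cdot4}{\theta_j^2\ell_j}=\frac{160}{a}\sum_{j=0}^J\Big(\frac49\Big)^{J-j}\le C.$$
Every moment of the total count is therefore bounded, uniformly in $J$.

The number of samples in a unit cube is at most a sum of $2d$ products, each of $d-1$ such counts. By Hölder's inequality its second moment is at most $C$. The number of candidate edges is at most $C$ times the sum, over the unit cubes, of the squared sample counts.

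**Lemma 1 (Linear size).** *The cube contains at least $N^d$ samples. The expected numbers of samples and of candidate edges are at most $CN^d$.*

### 3.2 Trading clearance for turning

The *turning* $T$ of a polygon is the sum of $|u-u'|$ over the unit directions $u,u'$ of consecutive non-degenerate edges.

Take an $\epsilon$-robust path of length $L$. Place points $p_0=q_s,\dots,p_M=q_g$ along it, at most $\beta=\epsilon/4$ apart. Choose $x_i\in\mathcal B_\beta(p_i)$, with $x_0=p_0$ and $x_M=p_M$, to minimize the length of the polygon $\sigma$ through them.

This is a convex program. Its optimality conditions give vectors $u_i$ with $|u_i|\le1$ and $u_i\cdot(x_{i+1}-x_i)=|x_{i+1}-x_i|$, such that $u_i-u_{i-1}$ lies in the outer normal cone of $\mathcal B_\beta(p_i)$ at $x_i$ for $0<i<M$. Hence
$$(u_i-u_{i-1})\cdot(x_i-p_i)=\beta|u_i-u_{i-1}|.$$
Summation by parts gives
$$L\ge\sum_i u_i\cdot(p_{i+1}-p_i)=|\sigma|+\beta\sum_{0<i<M}|u_i-u_{i-1}|.$$
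The last sum is at least $T$, by the triangle inequality. Every point of $\sigma$ lies within $2\beta$ of some $p_i$.

**Lemma 2 (Taut path).** *If $I^*_\epsilon<\infty$, some $\epsilon/2$-robust polygon $\sigma$ answers the query and satisfies $|\sigma|+\epsilon T/4\le I^*_\epsilon$.*

Pieces of $\sigma$ will be written as graphs over a coordinate axis. Call a continuous, piecewise affine $f:\mathbb R\to\mathbb R^{d-1}$ *admissible* on $[t_0,t_1]$ if $|f'|\le a/2$ and its finitely many breakpoints lie in $(t_0,t_1)$. Write $\Delta=t_1-t_0$, and let $V$ be the sum of the norms of the jumps of $f'$. Let $\operatorname{len}(f)$ be the length of the graph over $[t_0,t_1]$.

**Lemma 3 (Cost of an offset).** *For admissible $f$ and Lipschitz $e$,*
$$\operatorname{len}(f+e)\le\operatorname{len}(f)+|e(t_0)|+|e(t_1)|+V\sup|e|+\tfrac12\int_{t_0}^{t_1}|e'|^2.$$

**Proof.** The gradient of $\Phi(v)=\sqrt{1+|v|^2}$ is bounded by $1$ and is $1$-Lipschitz. Thus $\Phi(f'+e')\le\Phi(f')+\nabla\Phi(f')\cdot e'+|e'|^2/2$. Integrate, using integration by parts on the linear term. $\square$

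### 3.3 Building routes from particles

A *route* is a polygon with steps at most $r$ whose interior vertices lie in $X(\Gamma)$. A collision-free route from $q_s$ to $q_g$ is a path in the PRM graph. A *track* is a $4a$-Lipschitz function $y$ on an interval, with $y(t)\in S(t)$ throughout. Three facts follow from the definitions.

- **(R1)** Any $x,z$ are joined by a route through $\mathbb Z^d$ of length at most $C(1+|x-z|)$.
- **(R2)** Two routes with a common endpoint can be concatenated at an extra length of $C$. Remove that endpoint and join its two neighbors by (R1).
- **(R3)** Suppose that every coordinate of $y:[t_0,t_1]\to\mathbb R^{d-1}$ is a track, and draw its graph over any axis. The polygon inscribed at $t_0$, $t_1$ and the integer times is a route. It is no longer than the graph and stays within $r$ of it.

By (R3), the coordinates can be steered separately. So let $f$ be one coordinate of an admissible function.

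For $Q=[\tau,\tau+\ell]$, write $3Q=[\tau-\ell,\tau+2\ell]$. For $0<\theta\le a$, call $Q$ *$\theta$-flat* if any two values of $f'$ in the interior of $3Q$ differ by at most $\theta$. The same definition applies to vector-valued $f$. Put $\mu=f'(\tau+)$. A *tent* over a $\theta$-flat interval $Q$ is a pair of particles $U,D$, alive on $3Q$, such that
$$\begin{aligned}
U'-\mu&\in(2\theta,3\theta),& (U-f)(\tau)&\in(0,\theta\ell),\\
\mu-D'&\in(2\theta,3\theta),& (D-f)(\tau+\ell)&\in(0,\theta\ell).
\end{aligned}\tag{2}$$
Each line of (2) defines a *window* of area $\theta^2\ell$ in the space of lines. All its slopes lie in $(-4a,4a)$.

On $3Q$, the function $U-f$ increases at a rate between $\theta$ and $4\theta$. It is negative at $\tau-\ell$ and positive from $\tau$ onward. The mirror statement holds for $D-f$. Define $b_Q=(\min(U,D)-f)_+$ on $3Q$, and $b_Q=0$ elsewhere. Then $b_Q$ is $4\theta$-Lipschitz on $\mathbb R$, positive on $Q$, and at most $6\theta\ell$.

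Suppose that finitely many such intervals cover $[t_0,t_1]$, and let $e=\max_Q b_Q$. Since $e>0$ on $[t_0,t_1]$, the continuous function $f+e$ agrees piecewise with living particles there. At almost every time, $e'$ equals some $b_Q'$.

**Lemma 4 (Envelope of tents).** *Let finitely many intervals $Q$ cover $[t_0,t_1]$. Suppose that each has length $\ell_Q$, is $\theta_Q$-flat, and has a tent. Then there is a track $f+e$ on $[t_0,t_1]$ with*
$$|e(t)|\le6\max_{Q:\,t\in3Q}\theta_Q\ell_Q,\qquad \int|e'|^2\le48\sum_Q\theta_Q^2\ell_Q .$$

### 3.4 Following a straight segment

This subsection provides the routes that will be used next to the query points. Let $x\ne z$ be grid points in the cube. Write the segment $xz$ as a graph over the axis along which they differ most, with time interval $[t_0,t_1]$. Let $f$ be one of its coordinates.

Give level $j\ge0$ the intervals $4^j[k,k+1]$, $k\in\mathbb Z$, and the parameter $\theta=a2^{-j}$. Start at the lowest level with $4^j\ge t_1-t_0$, using the at most three intervals that meet $[t_0,t_1]$. Recursively split an interval $Q$ of positive level into four if either of the following holds:

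- $3Q$ contains $t_0$ or $t_1$. There are $M\le C\log N$ such *forced* splits, since there are at most eight per level.
- $\Pi$ has no tent over $Q$. Then $Q$ is a *hole*.

At level $0$ both sides of each window exceed $1$, so $\Gamma_0$ always supplies a tent.

Because $f$ is affine, all the windows are disjoint. Windows of different levels or types have disjoint slope ranges. Within one level and type, the difference between a particle and $f$ changes by more than $2\theta\ell$ over time $\ell$, so it lies in $(0,\theta\ell)$ at no more than one multiple of $\ell$. Holes therefore occur independently, each with probability at most $q=2e^{-a^2}\le2e^{-32}$.

Examine the intervals one at a time, and let $m>M$. When the $m$-th hole is found, at most $3+4(M+m)\le8m$ intervals have been created. The probability of ever finding $m$ holes is thus at most $\binom{8m}{m}q^m\le e^{-m}$.

For $K\ge1$, take $m=\lceil C(K+\log N)\rceil$. A union bound covers all coordinates of all the at most $(N+1)^{2d}$ pairs, with total failure probability at most $e^{-K}$.

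Outside this event there are at most $8m$ unsplit intervals, each with $\theta^2\ell=a^2$. Lemma 4 gives $\int|e'|^2\le Cm$ and $\sup|e|\le C\sqrt{|x-z|}$. Among the unsplit intervals, only those of level $0$ have $t_0$ or $t_1$ in $3Q$, so $|e|\le C$ at both ends. Now apply Lemma 3 with $V=0$, followed by (R1)–(R3). Facts (R1) and (R2) also extend the result to endpoints off the grid.

**Lemma 5 (Straight routes).** *Let $K\ge1$. With probability at least $1-e^{-K}$, every two points $x,z$ of the cube are joined by a route of length at most $|x-z|+C(K+\log N)$ that stays within $C(1+\sqrt{|x-z|})$ of the segment $xz$.*

### 3.5 Following a curved path

The next objective is to follow an admissible $f$ inside a corridor of width $O(w)$. Two choices of levels $0\le j\le J$ are treated together.

- **Case A** uses $\Sigma_J$, the levels (1), $K=1$ and $w=3^J$.
- **Case B** uses $\Gamma_0\cup\Pi$, any $K\ge1$, the levels $\theta_j=a2^{-j}$ and $\ell_j=K4^j$, and $w=K2^J$.

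In both cases $\theta_0=a$, $\ell_j=4\ell_{j-1}$, and
$$\theta_J=\frac{aK}{w},\qquad \ell_J=\frac{w^2}{K},\qquad \theta_{j-1}^2\ell_{j-1}\le\frac94\theta_j^2\ell_j,\qquad \sum_j\theta_j\ell_j\le4aw.\tag{3}$$
The products $\theta_j\ell_j$ increase with $j$, up to $aw$.

Start with the intervals $\ell_J[k,k+1]$ that meet $[t_0,t_1]$. Split a level-$j$ interval into four if it is not $\theta_j$-flat for the vector function $f$, and keep the children that meet $[t_0,t_1]$. Intervals of level $0$ are always flat. Call the resulting cover $\mathcal Q$.

Each breakpoint of $f$ lies in the interior of at most three sets $3Q$ per level. Hence at most $3V/\theta_j$ intervals are split at level $j$. By (3),
$$\sum_{Q\in\mathcal Q}\theta_Q^2\ell_Q\le\theta_J^2\ell_J\Big(2+\frac{\Delta}{\ell_J}\Big)+12V\sum_{j\ge1}\frac{\theta_{j-1}^2\ell_{j-1}}{\theta_j}\le CE(f),\tag{4}$$
where
$$E(f)=K+\frac{K^2\Delta}{w^2}+wV.$$

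In Case A, both endpoints of each $Q\in\mathcal Q$ are anchors at its level. Each window in (2) contains a whole rectangle of the corresponding tiling, whose particle is alive on $3Q$. Every coordinate therefore has a tent over every $Q$, whatever the random draws were. Lemma 4 applies directly.

In Case B, treat each coordinate separately. Continue splitting any interval of positive level over which $\Pi$ has no tent. Children of flat intervals are flat, and $\Gamma_0$ supplies tents at level $0$. An interval is a hole with probability at most $q=2e^{-a^2K}$.

Consider nested flat intervals at levels $j>j'$. Their values of $\mu$ differ by at most $\theta_j$, and $2\theta_{j'}-\theta_j\ge3\theta_j$. Their windows thus have disjoint slope ranges, so holes along a nested chain are independent. Each $Q\in\mathcal Q$ consequently has at most $\sum_{m\ge1}(4q)^m\le8q$ descendants in expectation.

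Now fix any finite family of admissible functions. By Markov's inequality, the probability that some coordinate has more descendants in total than there are original intervals is at most $8qd\le e^{-K}$. All intervals have the same value of $\theta^2\ell$, and descendants have smaller $3Q$ and smaller $\theta\ell$. Lemma 4 and (4) now give the following.

**Lemma 6 (Tracking).** *In Case A, every admissible $f$ has an offset $e$ such that the coordinates of $f+e$ are tracks and*
$$|e(t)|\le C\max_{Q\in\mathcal Q:\,t\in3Q}\theta_Q\ell_Q\le Cw,\qquad\int|e'|^2\le CE(f).\tag{5}$$
*In Case B, the same holds for any fixed finite family of functions with probability at least $1-e^{-K}$, with the integral bound summed over the family.*

### 3.6 Finalizing the near-optimality guarantee

Let $L=I^*_\epsilon<\infty$ and $q_s\ne q_g$. Take the polygon $\sigma$ of Lemma 2, with turning $T$, and cut it into pieces as follows. A piece that begins with direction $u$ continues as long as its directions stay within $1/(2\sqrt d)$ of $u$. The number of pieces satisfies $P\le1+2\sqrt d\,T$.

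Each piece is the graph of an admissible function over an axis $i$ with $|u_i|\ge1/\sqrt d$. On a piece, the slope is a $C$-Lipschitz function of the direction. Summed over the pieces, $V$ is therefore at most $CT$, and $\Delta$ is at most $L$.

Assume the conclusions of Lemmas 5 and 6. The claim is that some route from $q_s$ to $q_g$ stays within $Cw$ of $\sigma$ and has length at most
$$|\sigma|+C\big(wT+K^2L/w^2+K+\log N\big).\tag{6}$$

**Several pieces.** If $P\ge2$, then $P\le4\sqrt d\,T$. Follow each piece using Lemma 6 and (R3). Connect to its endpoints by (R1) and (R2), at a cost of $Cw$. Since $K\le w$, Lemma 3 bounds the total length by $|\sigma|+C(wP+wT+K^2L/w^2)$. This gives (6).

**One piece.** Here a cost of order $w$ at the ends must be avoided. Among the intervals $Q\in\mathcal Q$ with $t_0\in3Q$, choose one that maximizes $\theta_Q\ell_Q$, and call its parameters $\theta,\ell$. Since $Q$ meets $[t_0,t_1]$, the set $3Q$ contains $[t_0,t_0+\ell]$. Define $\bar\theta,\bar\ell$ in the same way at $t_1$.

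If $\max(\ell,\bar\ell)\ge\Delta$, flatness puts the segment $q_sq_g$ within $aw$ of $\sigma$. Its length is at most $Cw^2$, so Lemma 5 proves the claim.

Otherwise the end intervals $[t_0,t_0+\ell/2]$ and $[t_1-\bar\ell/2,t_1]$ are disjoint. Put
$$\tilde e(t)=e(t)-e(t_0)\Big(1-\frac{2(t-t_0)}{\ell}\Big)_+-e(t_1)\Big(1-\frac{2(t_1-t)}{\bar\ell}\Big)_+ .$$
This offset vanishes at $t_0$ and $t_1$, equals $e$ between the end intervals, and is bounded by $Cw$. By (4) and (5),
$$\int|\tilde e'|^2\le2\int|e'|^2+C\big(\theta^2\ell+\bar\theta^2\bar\ell\big)\le CE(f).$$
Lemma 3 gives $\operatorname{len}(f+\tilde e)\le|\sigma|+CE(f)$.

Replace the graph of $f+\tilde e$ over each end interval by its chord, which does not increase the length. Each chord has length at most $Cw^2$ and, by flatness, stays within $Cw$ of $\sigma$. Use Lemma 5 for the two chords, (R3) for the middle part, and (R2) to join them. This proves the claim.

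Finally, choose $J$ as large as possible subject to $w\le c\epsilon$. This is possible when $\epsilon\ge CK$, and then $w\ge c\epsilon/3$. For small enough $c$, the route stays within $\epsilon/2$ of $\sigma$ and is collision-free. For small enough $c$, the term $CwT$ in (6) is also at most the saving $\epsilon T/4$ of Lemma 2. Hence
$$I_X\le L+CK^2L/\epsilon^2+C(K+\log N).$$

In Case A, the only random event needed is that of Lemma 5. It does not depend on the problem and fails with probability at most $1/e$. By Lemma 1 and Markov's inequality, the size bounds hold with probability at least $9/10$ for a suitable constant. Returning to the unit cube gives the two main guarantees.

**Thm. 1 (Near-optimality with a linear number of edges).** *Let $0<h\le1/2$ and $\epsilon\ge Ch$. There is a set $X\subset[0,1]^d$ with between $h^{-d}$ and $Ch^{-d}$ points, and at most $Ch^{-d}$ candidate edges at radius $r=16dh$, such that for every problem*
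$$I_X\le\Big(1+C\frac{h^2}{\epsilon^2}\Big)I^*_\epsilon+Ch\log\frac1h .$$
*The rescaled set $X(\Gamma_0\cup\Pi\cup\Sigma_J)$ has these properties with probability at least $1/2$.*

**Thm. 2 (PNO with unknown clearance).** *Let $0<h\le1/2$, let $r=16dh$, and let $X$ be the rescaled set $X(\Gamma_0\cup\Pi)$. The expected numbers of samples and candidate edges are at most $Ch^{-d}$. For each problem, each $K\ge1$ and each $\epsilon\ge CKh$,*
$$\mathbb P\Big(I_X>\Big(1+C\frac{K^2h^2}{\epsilon^2}\Big)I^*_\epsilon+Ch\Big(K+\log\frac1h\Big)\Big)\le2e^{-K}.$$

Both roadmaps have cost $O(h^{-(d-1)})$.

### 3.7 Deriving matching lower bounds

Let $R$ be any non-adaptive roadmap of cost $h^{-(d-1)}$ and query radius $\rho$, where $\rho+h\le1/100$. A nearly optimal path needs segments with both the right position and the right direction. An averaging argument limits how many of these $R$ can have.

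Take a model problem inside $\mathcal B_{1/4}(0)$. Rotate it uniformly at random, and move its origin to an independent uniform point within $1/4$ of the center of $\mathcal C$. Let $R'$ be the roadmap seen in the coordinates of the model.

For a fixed point of $R$ and its tangent, the resulting position and direction have joint density at most $C$ on $\mathbb R^d\times S^{d-1}$. A simple path uses each point of $R'$ at most once, in one of two directions. Fix a measurable $\varphi\ge0$, integrate over $R$, and apply Markov's inequality. With probability at least $9/10$, every simple unit-speed path $\pi$ satisfies
$$\int\varphi(\pi,\pi')\,\mathbf 1\{\pi\in R'\}\,dt\le Ch^{-(d-1)}\iint\varphi(x,u)\,dx\,du.\tag{7}$$
Below, $\pi$ is a shortest path allowed by Defn. 2, so it is simple. If there is no such path, the bounds hold trivially. The constant $\kappa>0$ is small in terms of $d$.

**The quadratic term.** Let $L=1/8$ and $h\le\epsilon\le1/8$. Take $q_s=0$ and $q_g=L\mathbf e_1$, and let $\mathcal C_{\rm free}$ be the closed $\epsilon$-neighborhood of the segment between them. Then $I^*_\epsilon=L$, and the excess length is
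$$\xi=|\pi|-L=\tfrac12\int|\pi'-\mathbf e_1|^2dt.$$
Let $\varphi$ be the indicator of $\{x\in\mathcal C_{\rm free},\ |u-\mathbf e_1|\le\kappa h/\epsilon\}$. The right side of (7) is at most $C\kappa^{d-1}\le L/4$. The path has length at least $L/2$ outside the query balls, and that part lies on $R'$. Therefore $\xi\ge(L/8)(\kappa h/\epsilon)^2$.

**The logarithmic term.** In the same problem, put $z(t)=\pi(t)-t\mathbf e_1$. Since $z(0)=0$, Hardy's inequality states that $\int_0^L|z|^2/t^2\le4\int_0^L|z'|^2$. It follows that
$$10\,\xi\ge\int_0^L\big(|z'|^2+|z|^2/t^2\big)\,dt.$$
Let $t_*=2(\rho+h)$, so that $L/(2t_*)\ge3$. Call $t\in[t_*,L/2]$ *good* if this integrand is at most $\kappa^2h/t$.

At a good time $|z|\le t/4$, so $\pi(t)$ lies outside both query balls and hence on $R'$. Moreover $\varphi(\pi(t),\pi'(t))\ge1/(2t)$ for the function
$$\varphi(x,u)=\frac1{x_1}\mathbf 1\Big\{\frac{t_*}2\le x_1\le L,\ \ |x-x_1\mathbf e_1|\le2\kappa\sqrt{hx_1},\ \ |u-\mathbf e_1|\le2\kappa\sqrt{h/x_1}\Big\}.$$
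For this $\varphi$, the right side of (7) is at most $C\kappa^{2(d-1)}\log(L/2t_*)$. The good times thus carry at most half of $\int_{t_*}^{L/2}dt/t$. The remaining times give
$$\xi\ge\frac{\kappa^2h}{20}\log\frac{L}{2t_*}\ge ch\log\frac1{\rho+h}.$$

**A fixed curved obstacle.** Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$, let $b=1/20$, and take
$$\mathcal C_{\rm free}=\{b+|x''|\le|x'|\le3b\},\qquad q_s=-2b\mathbf e_1,\qquad q_g=2b\mathbf e_1.\tag{8}$$
This set is a convex body revolved about an axis that it does not meet, so it is the closure of a Lipschitz domain. For $d=2$ it is an annulus.

Let $\alpha=\arcsin(x_1/|x'|)$ and define
$$\psi(x)=\begin{cases}b\alpha,&|\alpha|\le\pi/6,\\ \operatorname{sign}(\alpha)\big(b\pi/6+|x'|\sin(|\alpha|-\pi/6)\big),&|\alpha|>\pi/6.\end{cases}$$
The function $\psi$ is continuous. Where $|\alpha|>\pi/6$, it is locally affine in $(x_1,|x_2|)$ with unit gradient. Where $|\alpha|<\pi/6$, its gradient is $(b/|x'|)v(x)$, with $v$ the unit vector of increasing $\alpha$. So $\psi$ changes at rate at most $1$ along collision-free paths.

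The difference $\psi(q_g)-\psi(q_s)=b(\pi/3+2\sqrt3)$ is the length of the tangent–arc–tangent path around the inner circle. It therefore equals $I^*$, and
$$|\pi|-I^*=\int\big(1-(\psi\circ\pi)'\big)\,dt,$$
with a nonnegative integrand.

The path has length at least $b\pi/3$ in the region $|\alpha|<\pi/6$, which misses the query balls. If the integrand is at most $\eta\le1/2$ there, then
$$|x''|\le|x'|-b\le2b\eta,\qquad |\pi'-v|\le\sqrt{2\eta}.$$
These positions and directions have measure at most $C\eta^{3(d-1)/2}$. For $\eta=\kappa h^{2/3}$, inequality (7) limits the length spent among them to $b/2$. Hence $|\pi|-I^*\ge\eta b/2$.

Each model uses (7) at most twice. Averaging over the placements yields a fixed placement for which the bounds hold with probability at least $4/5$ over $R$ alone.

**Thm. 3 (Limits of non-adaptive roadmaps).** *Let $R$ be a non-adaptive roadmap of cost $h^{-(d-1)}$ and query radius $\rho$, with $\rho+h\le1/100$.*

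*(a) For each $\epsilon\in[h,1/8]$ there is a problem with $I^*_\epsilon=1/8$ on which, with probability at least $4/5$,*
$$I_R\ge I^*_\epsilon+c\Big(\frac{h^2}{\epsilon^2}+h\log\frac1{\rho+h}\Big).$$

*(b) For some rigid placement of problem (8), $I_R\ge I^*+ch^{2/3}$ with probability at least $4/5$.*

Both terms of Thm. 1 are thus sharp up to constants, even against query radii as large as $\sqrt h$.

## 4 Using the guarantee in practice

The guarantee gives a rate of convergence to the true optimum, and a rule for deciding how much computation to spend.

### 4.1 Convergence to the true optimum

For small $h$, let $X_h$ be the set of Thm. 1 with $\epsilon=h^{2/3}$. It has $n=\Theta(h^{-d})$ points, and
$$I_{X_h}\le(1+Ch^{2/3})I^*_{h^{2/3}}+Ch\log(1/h).$$

Suppose that $\mathcal C_{\rm free}$ is the closure of a Lipschitz domain, meaning that it is locally the region above a Lipschitz graph in suitable coordinates. Cover it by finitely many open sets, each with an open cone whose short vectors move the free points of that set into $\mathcal C_{\rm free}$. Choose $v_i$ with $\mathcal B_1(v_i)$ inside the $i$-th cone. Let $(\chi_i)$ be a Lipschitz partition of unity with compact supports in these sets, and put $W=\sum_i\chi_iv_i$.

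For $x\in\mathcal C_{\rm free}$, $|z|\le1$ and small $\epsilon$, add the vectors $\epsilon\chi_i(x)(v_i+z)$ to $x$ one at a time. Every step stays in $\mathcal C_{\rm free}$, so $\mathcal B_\epsilon(x+\epsilon W(x))\subset\mathcal C_{\rm free}$.

The map $x\mapsto x+\epsilon W(x)$ is $(1+O(\epsilon))$-Lipschitz. Apply it to an optimal path, and reconnect interior query points by segments of length $O(\epsilon)$. This shows that $I^*_\epsilon\le I^*+O(\epsilon)$.

**Corr. 1 (Optimal convergence exponent).** *PRM on $X_h$ has $O(n)$ edges, and $I_{X_h}\to I^*$ for every problem with $\lim_{\epsilon\to0}I^*_\epsilon=I^*<\infty$. For a feasible problem in a Lipschitz free space with interior query points,*
$$I_{X_h}-I^*=O\big(n^{-2/(3d)}\big).$$
*The constant depends on the problem, but not on its rigid placement. By Thm. 3(b), no non-adaptive sampler with radius $O(n^{-1/d})$ and $O(n)$ candidate edges achieves $o(n^{-2/(3d)})$ uniformly over the placements of problem (8).*

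### 4.2 Deriving a stopping criterion

Suppose that an additive error $\delta$ is acceptable on problems with $I^*_\epsilon\le1$. Put
$$h_*=\min\big\{\epsilon\sqrt\delta,\ \delta/\log(1/\delta)\big\}.$$
By Thm. 1, stopping at resolution $h=ch_*$ meets the target, with connection radius below $\sqrt\delta$. Conversely, take $h=Ch_*$ with a large constant, and $\rho=\sqrt\delta$. For small $\delta$ the hypotheses of Thm. 3(a) hold, and its error bound exceeds $\delta$.

**Corr. 2 (Cost of near-optimality).** *Let $0<\epsilon\le1/8$ and $0<\delta\le c$. Consider the non-adaptive roadmaps with query radius $\sqrt\delta$ that achieve $I_R\le I^*_\epsilon+\delta$ with probability at least $1/2$ on each problem with $I^*_\epsilon\le1$. Their least cost is*
$$\Theta\bigg(\Big(\frac1{\epsilon\sqrt\delta}\Big)^{d-1}+\Big(\frac{\log(1/\delta)}{\delta}\Big)^{d-1}\bigg).$$
*This order is attained by PRM on a fixed sample set of bounded mean degree, which succeeds on all such problems.*

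The output on a set from Thm. 1 is also a certificate. A returned length $I_X$ implies
$$I^*_\epsilon\ge\frac{I_X-Ch\log(1/h)}{1+Ch^2/\epsilon^2},$$
and failure implies that no $\epsilon$-robust path exists.

## 5 Discussion

This work determines the order of the best finite-computation guarantee for non-adaptive roadmaps, when computation is measured by total edge length. The guarantee is attained by changing only the sampler of PRM. A scaled lattice with bounded degree has finitely many edge directions, so its error does not vanish even without obstacles. The sets above have the same order of size and dispersion, and their error vanishes at the optimal rate. The difference lies in how consecutive samples line up.

The results have limits. The constants grow quickly with $d$ and have not been optimized, and no experiments are reported. The degree is bounded on average, not at every vertex. The lower bounds charge for all candidate edges, so they do not constrain the savings of lazy collision checking, adaptive sampling or shortcutting.

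Several questions remain. Thm. 1 prescribes the clearance, while Thm. 2 treats one problem at a time. It is not settled here whether a single deterministic set can have optimal order for all clearances at once. The product structure of the sampler also relies on flat coordinates and straight local paths, and its counterpart for curved configuration spaces or differential constraints is left open.
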